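# The Exact Learning Curve of Quantile Temporal-Difference Learning at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp results for quantile temporal-difference learning (QTD) describe the iterates near their target. We determine how the iterates get there. Let $H=(1-\gamma)^{-1}$ be large, let there be $m\gg H$ quantiles, and let $A$ be the sum of the step sizes used so far. In any finite MDP with one recurrent class, the quantile array follows an explicit curve on the time scale $A\asymp H^2$, for any bounded reward distributions. Started from zero, the estimate at level $\tau$ is $V-(\sqrt V-\sqrt{\tau A/H})_+^2+o(H)$, where $V$ is the true value. For $A\ge HV$ the value error is therefore $HV^2/(6A)+o(H)$. With bounded reward densities and smaller late steps, the Kolmogorov distance to the return distribution is $\min\{1,HV/A\}+o(1)$. A variational formula covers every ordered, state-independent initialization. The proofs use a comparison principle with a global form of variance–drift matching.

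**Keywords:** distributional reinforcement learning; quantile temporal-difference learning; transient dynamics; Hamilton–Jacobi equations.

## 1 Introduction

QTD represents a return distribution by $m$ atoms and moves each atom by a quantile-regression step against bootstrapped targets [1]. In the tabular setting it converges almost surely [2].

Cheng, Li, Peng and Zhang [3] gave a finite-sample analysis in two stages. A global drift argument brings the iterates close to the fixed point, and a local argument then gives the rate. The first stage yields only an upper bound on a waiting time. It does not say which atoms move first, or what distribution they represent in the meantime. This suggests a question: *what path does QTD follow on its way to the target?*

At long horizons the path has a closed form, and it depends on the MDP only through the normalized value $g=V/H$. Ordinary TD removes its initial error, in expectation, at rate $e^{-A/H}$. QTD is slower by a factor of $H$, and its error decays like $1/A$. The atoms first spread over a range of order $H$, even in a deterministic environment, and then arrive one level at a time. From zero, level $\tau$ arrives at $A=gH^2/\tau$.

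The difficulty is that the mean update during this phase is of order $1/H$, and there is no nearby fixed point at which to linearize. We compare the atoms with smooth moving CDFs instead. The slope of the comparison CDF multiplies both the noise and the available drift. This allows step sizes almost as large as $H$.

The contributions are the following.

1. We determine the trajectory of every coordinate up to $o(H)$, with high probability and without reward densities. This gives the exact worst-case arrival time of each level over all initializations in $[0,H]$.
2. We identify the learned distribution at the scale $\sqrt H$. It is a copy of the true return distribution with an explicit weight, and the remaining mass is still in transit.
3. We prove a square-root speed limit that holds on every sample path, for every MDP and every $m$.

**Related work.** The closest work is [3]. Its constants satisfy $c_{\mathcal M}\le2/H$, $r_{\rm out}\le1/(8m)$ and $D_{\rm g}\ge H/2$, so its entrance condition requires $A\ge32m^2H^3$. Its conclusion is a much finer bound on all coordinates. Our results concern the earlier window $A\asymp H^2$, during which any fixed fraction of the atoms arrives, and they are two-sided.

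The same authors [4] show that a slow extreme quantile prevents a common anytime step size from attaining the minimax rates of [5]. They repair this with rank-dependent steps. Their constants depend on the MDP, and hence on $H$, in an unspecified way. They also report mean-square bounds due to Wang, which we know only from their summary. The Q-learning transient studied in [6] is a different, lower-order effect caused by maximization.

Comparison with smooth test functions is the standard route from monotone schemes and particle systems to Hamilton–Jacobi equations [7, 8]. Taking minima of subsolutions for a convex Hamiltonian goes back to [9]. Our limit formula has the Hopf–Lax form known from Hammersley's process [10]. We take the idea of variance–drift matching from [3], where it is applied to the linearized recursion.

**Paper organization.** Section 2 fixes notation and defines the limit. Section 3 states the results, Section 4 outlines the argument, and Section 5 discusses the conditions. Complete proofs are in the appendix.

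## 2 Problem Setup

### 2.1 Distributional policy evaluation

Fix a finite MDP with state space $\mathcal S$, rewards in $[0,1]$, discount $\gamma$ and a policy $\pi$. As in [3], the reward and next state are independent given the state and action. Let $G(s)$ be the return from $s$, with law $\eta^\pi(s)$, CDF $F^\pi_s$ and mean $V(s)$. Fix a reference state $s_0$ and set
$$H=\frac1{1-\gamma},\qquad g=\frac{V(s_0)}H,\qquad b=1+\max_{s,s'}W_1\big(\eta^\pi(s),\eta^\pi(s')\big).$$
Then $|V(s)-gH|\le b$ for all $s$. If the policy's chain has one recurrent class, $b$ is bounded uniformly in $\gamma$ (Lemma A.1).

### 2.2 Synchronous QTD

Let $\tau_i=(2i-1)/(2m)$. At each iteration, every state $s$ receives a fresh transition $(r,s')$ under $\pi$, and
$$\theta^{(t+1)}(s,i)=\theta^{(t)}(s,i)+\alpha_t\Big(\tau_i-\frac1m\#\{j:r+\gamma\theta^{(t)}(s',j)<\theta^{(t)}(s,i)\}\Big).\tag{1}$$
The initialization and the steps $\alpha_t>0$ are deterministic. The steps need not be monotone. For a run of length $T\ge1$ and $\delta\in(0,1)$, put
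$$A_t=\sum_{k<t}\alpha_k,\qquad u_t=\frac{A_t}{H^2},\qquad\bar\alpha=\max_{t<T}\alpha_t,\qquad\ell=\log\frac{8|\mathcal S|mT}\delta .$$
The small parameter of the analysis is
$$\kappa=\frac Hm+\frac{b^2(1+\bar\alpha\ell)}H.$$

### 2.3 The limiting profile

A *profile* is a continuous nondecreasing function $q:[0,1]\to[0,1]$. Its evolution is
$$q_u(\tau)=g+d_+(u,\tau)^2-d_-(u,\tau)^2,\tag{2}$$
where
$$d_-(u,\tau)=\min_{0\le\sigma\le\tau}\Big(\sqrt{(g-q(\sigma))_+}-\sqrt{u(\tau-\sigma)}\Big)_+,$$
$$d_+(u,\tau)=\min_{\tau\le\sigma\le1}\Big(\sqrt{(q(\sigma)-g)_+}-\sqrt{u(\sigma-\tau)}\Big)_+.$$
Taking $\sigma=\tau$ shows that at most one of $d_\pm$ is nonzero. The function $q_u$ is nondecreasing with values in $[0,1]$, and $q_0=q$. We extend it outside $[0,1]$ by its endpoint values.

For $u>0$, the masses still below and above the target are
$$p_-(u)=1\wedge\min_{\sigma\in[0,1]}\Big\{\sigma+\frac{(g-q(\sigma))_+}u\Big\},\qquad p_+(u)=1\wedge\min_{\sigma\in[0,1]}\Big\{1-\sigma+\frac{(q(\sigma)-g)_+}u\Big\}.$$
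Indeed, for $0<\tau<1$ the definitions give
$$d_-(u,\tau)>0\iff\tau<p_-(u),\qquad d_+(u,\tau)>0\iff\tau>1-p_+(u).\tag{3}$$
In particular, the arrived mass $w=1-p_--p_+$ is nonnegative.

Throughout, $C$ denotes a universal constant that may change from line to line. Each statement has its own universal exponent $K$.

## 3 Main Results

**Theorem 3.1 (The learning curve).** *Let $0<\varepsilon\le1/2$, and suppose $u_T\le1/\varepsilon$ and $\kappa\le\varepsilon^K$. Let $\underline q,\overline q$ be profiles with*
$$\underline q(\tau_i)\le\theta^{(0)}(s,i)/H\le\overline q(\tau_i)\quad\text{for all }s,i.$$
*With probability at least $1-\delta$, for all $t\le T$ and all $s,i$,*
$$\underline q_{u_t}(\tau_i-\varepsilon)-\varepsilon\le\frac{\theta^{(t)}(s,i)}H\le\overline q_{u_t}(\tau_i+\varepsilon)+\varepsilon.$$

For an ordered, state-independent initialization in $[0,H]$, we can take $\underline q=\overline q$, and the bounds match. The constant profiles $0$ and $1$ give the worst case over all initializations.

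**Corollary 3.2 (Arrival times and value error).** *Let $0<\varepsilon\le1/2$, $u=u_T\le1/\varepsilon$ and $\kappa\le\varepsilon^K$. Each of the following holds with probability at least $1-\delta$.*

*(i) For any given initialization in $[0,H]^{\mathcal S\times[m]}$, and all $s,i$,*
$$-\big(\sqrt g-\sqrt{u\tau_i}\big)_+^2-\varepsilon\le\frac{\theta^{(T)}(s,i)}H-g\le\big(\sqrt{1-g}-\sqrt{u(1-\tau_i)}\big)_+^2+\varepsilon.$$
*The left bound is attained within $2\varepsilon$ in every coordinate if $\theta^{(0)}\equiv0$. The same holds for the right bound if $\theta^{(0)}\equiv H$.*

*(ii) If $\theta^{(0)}\equiv0$, then at every state the value error $V(s)-\frac1m\sum_i\theta^{(T)}(s,i)$ and the $W_1$ distance from the learned distribution to $\eta^\pi(s)$ both equal $H\,\mathcal E(u)$ up to $C\varepsilon H$, where*
$$\mathcal E(u)=\begin{cases}g-\frac43\sqrt{gu}+\frac u2,&u\le g,\\[2pt] \dfrac{g^2}{6u},&u\ge g.\end{cases}$$

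Thus, to leading order, the worst-case arrival time of level $\tau$ is
$$A=H^2\max\Big\{\frac g\tau,\ \frac{1-g}{1-\tau}\Big\}.$$
From zero, the 5% quantile takes ten times as much accumulated step size as the median.

To convert this into iterations, fix an MDP with one recurrent class, and let $m\gg H$ be polynomial in $H$. A fixed constant step needs $\Theta(H^2)$ iterations to reach a given $u$. The schedule $c(t+1)^{-a}$, with $0<a<1$, needs $\Theta(H^{2/(1-a)})$. The theorem also permits $\alpha_t=H/\log^2H$, which traverses the same curve in $\Theta(H\log^2H)$ iterations. By comparison, the upper bounds in [3, 4] use steps of size at most one.

The return distribution has standard deviation at most $b\sqrt H$, so Theorem 3.1 does not resolve its shape. The next theorem does. Write
$$\widehat F_s(z)=\tfrac1m\#\{i:\theta^{(T)}(s,i)\le z\},\qquad\hat\alpha=\max\{\alpha_t:t<T,\ A_t\ge A_T/2\}.$$

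**Theorem 3.3 (The learned distribution).** *Let $\theta^{(0)}(s,i)=Hq(\tau_i)$ for a profile $q$. Let $0<\varepsilon\le\min\{1/2,1/\log H\}$, and suppose*
$$\varepsilon\le u_T\le1/\varepsilon,\qquad\kappa+b^2\hat\alpha\ell\sqrt H\le\varepsilon^K.$$
*Evaluate $p_\pm$ and $w$ at $u_T$. With probability at least $1-\delta$, for all $s$ and all $|z-V(s)|\le\varepsilon^3H/16$,*
$$p_-+wF^\pi_s(z-2\varepsilon\sqrt H)-C\varepsilon\le\widehat F_s(z)\le p_-+wF^\pi_s(z+2\varepsilon\sqrt H)+C\varepsilon.\tag{4}$$
*If all reward distributions have densities bounded by $C_0$, then on the same event*
$$\Big|\sup_{z\in\mathbb R}|\widehat F_s(z)-F^\pi_s(z)|-\max\{p_-,p_+\}\Big|\le CC_0\varepsilon.\tag{5}$$

From zero we have $p_+=0$ and $p_-=\min\{1,gH^2/A_T\}$. The Kolmogorov error stays near one until $A_T=gH^2$, and then decays as $gH^2/A_T$. By (4), an atom that has arrived still estimates the wrong quantile: the atom labelled $\tau$ sits at level $(\tau-p_-)/w$ of the return distribution.

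No choice of profile removes this delay for all MDPs. If $\mu_0$ is the law with quantile function $q$, then (Appendix A.6)
$$w=\max\big\{\mu_0(I)-|I|/u:\ I\text{ a closed interval containing }g\big\}.\tag{6}$$
Consider two MDPs with normalized values $g$ and $g'$. Their optimal intervals are either disjoint or have total length at least $|g-g'|$. Hence one of them has $1-w\ge\frac12\min\{1,|g-g'|/u\}$.

The slow start has a deterministic cause, which needs no smallness condition.

**Proposition 3.4 (Speed limit).** *Let $B\ge0$, $\sigma\in[0,1)$ and $t\le T$. Suppose that all coordinates start at or below $B$, and that those with $\tau_j\le\sigma$ stay at or below $B$ through time $t$. Then every coordinate with $\tau_i>\sigma$ satisfies*
$$\theta^{(t)}(s,i)\le B+2\sqrt{(\tau_i-\sigma)A_t}+\frac{A_t}{2m}+1+2\bar\alpha.$$

For $\sigma=0$ the second hypothesis is empty, so the bound holds on every sample path. Corollary 3.2 with $g=1$ and small $u$ shows that the factor $2$ on the square root is optimal.

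## 4 Proof Sketch

The following heuristic explains (2) and is not used in the proofs. Regard the learned CDF as a smooth function $F$ of $x=(z-V(s))/H$. A Bellman backup shifts the error of an atom at $x$ by $-x$ on average. The mean score in (1) is then about $-xF_x/H$, and transporting the atoms at this speed gives
$$F_u=xF_x^2.\tag{7}$$
In the variable $y=\operatorname{sgn}(x)\sqrt{|x|}$ this becomes $F_u=\operatorname{sgn}(y)F_y^2/4$. The Hopf–Lax formula on each half-line gives (2).

### 4.1 A global comparison principle

Let $U_s(A,z)\le1$ be deterministic functions with Lipschitz gradients. Define
$$\Delta=U_s(A,z)-U_{s'}\big(A,(z-r)/\gamma\big),$$
and let $\bar\Delta$ be the mean of $\Delta$ over the transition $(r,s')$ from $s$. We call $U$ an *$h$-barrier* if
$$0\le U_z\le h^{-1},\quad|U_{zz}|\le h^{-2},\quad|U_{Az}|\le h^{-3},\quad|U_{AA}|\le h^{-4},\quad|\Delta|\le b/h.$$
Here the subscripts $z,A$ denote derivatives, and second derivatives are bounded almost everywhere. Put $\delta_0=|\mathcal S|mTe^{-2\ell}$.

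**Lemma 4.1 (Comparison).** *Let $U$ be an $h$-barrier on $[A_n,A_T]\times\mathbb R$, and suppose $\alpha_t\le\alpha\le h$ for $n\le t<T$. Set*
$$\lambda=b\sqrt{\alpha\ell/h^3},\qquad\rho=2\lambda+\frac1m,\qquad R(A)=\sup_{s,z}\big[U_A+U_z(\bar\Delta+\rho)\big]_+,$$
*and $\Omega_n=\max_{s,i}[U_s(A_n,\theta^{(n)}(s,i))-\tau_i]_+$. With probability at least $1-\delta_0$, for all $n\le t\le T$ and all $s,i$,*
$$U_s(A_t,\theta^{(t)}(s,i))\le\tau_i+\lambda+\Omega_n+\sum_{k=n}^{t-1}\alpha_k\Big[R(A_k)+\frac\alpha{h^2}\Big(\rho+\frac{2b}h\Big)^2\Big].$$

Only the barrier has to be smooth. The rewards may have atoms and the iterates may cross.

### 4.2 The scale $H$: subsolutions confine the atoms

Write $x^{(t)}(s,i)=(\theta^{(t)}(s,i)-V(s))/H$.

**Lemma 4.2 (Subsolutions).** *Let $\phi(u,x)\le1$ be nondecreasing in $x$, with Lipschitz gradient and with $\phi_x=0$ for $|x|\ge3$. Suppose $\phi_x$ and all second derivatives are bounded by $M\ge1$, and $10M\kappa\le1$. Then $U_s(A,z)=\phi(A/H^2,(z-V(s))/H)$ is an $H/(10M)$-barrier, and*
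$$|\bar\Delta+x\phi_x/H|\le CMb^2/H^2.\tag{8}$$
*Suppose also that $\phi_u-x\phi_x^2\le\omega$ for a constant $\omega\ge0$, and that $\phi(0,x^{(0)}(s,i))\le\tau_i$ for all $s,i$. Then, with probability at least $1-\delta_0$, for all $t\le T$ and all $s,i$,*
$$\phi(u_t,x^{(t)}(s,i))\le\tau_i+\omega u_t+C(1+u_t)M^5\sqrt\kappa.$$

We apply this to a moving step above the target, and to a soft minimum of explicit subsolutions of (7) below it. Proposition 3.4 then controls the outermost atoms.

### 4.3 The scale $\sqrt H$: the return distribution as a barrier

For Theorem 3.3, we restart the comparison shortly before time $T$. The barrier is a smoothed copy of $F^\pi_s$, shifted to the right and slid back slowly. The distributional Bellman equation contracts this shift. A fixed ramp on the left accounts for the atoms that have not arrived.

## 5 Scope of the Conditions

The condition $m\gg H$ cannot be dropped. Take one state with constant reward $g>0$, zero initialization and a constant step $\alpha<g$. While $\theta_{\min}\le(g-\alpha)H$, every target is at least $\theta_{\min}+\alpha$. Atoms at or below this value rise by at least $\alpha/(2m)$, and the others fall by at most $\alpha-\alpha/(2m)$. Since no atom ever falls by more than $\alpha$ in one step,
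$$\theta^{(t)}_{\min}\ge\min\{A_t/(2m),\ (g-\alpha)H-\alpha\}.$$
If $m/H$ is bounded and $u>0$ is fixed, this is a positive fraction of $H$. The profile satisfies $q_u(\tau)\le2\sqrt{u\tau}$, so it is wrong for small $\tau$.

The extra step condition in Theorem 3.3 may not be optimal. For a fixed MDP with one recurrent class and fixed $u$, the theorem applies to the schedule $c(t+1)^{-a}$ whenever $1/5<a<1$ and $m$ grows like a power of $H$ greater than one.

We have not optimized $K$. The results give a scaling limit with polynomial error, and are not numerically useful bounds at moderate $H$.

## 6 Conclusion

At long horizons and high resolution, the global phase of QTD is deterministic to leading order and can be solved exactly. It takes accumulated step size of order $H^2$, delivers the quantiles one level at a time, and leaves misplaced mass of order $H^2/A$. We have not determined the curve for $m\asymp H$ or for the rank-dependent steps of [4].

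## A Proofs for Sections 3 and 4

### A.1 Preliminaries

**Lemma A.1.**

*(i) If some state $s_*$ is reachable from every state, and $N$ is its hitting time, then $b\le1+2\max_s\mathbb E_sN$.*

*(ii) For fixed $r\in[0,1]$ and states $s,s'$, the laws of $G(s)$ and $r+\gamma G(s')$ are within $b$ in $W_1$.*

*(iii) The TD error $\zeta=r+\gamma V(s')-V(s)$ has mean zero and satisfies $|\zeta|\le b$. For $x>0$,*
$$\mathbb P(|G(s)-V(s)|\ge xH)\le2e^{-x^2H/(2b^2)}.\tag{9}$$

*Proof.* (i) Write $G(s)=\sum_{t<N}\gamma^tR_t+\gamma^NG'$ with $G'\sim\eta^\pi(s_*)$. Both $\sum_{t<N}\gamma^tR_t$ and $(1-\gamma^N)G'$ lie in $[0,N]$, so $|G(s)-G'|\le N$.

(ii) We have $|r+\gamma G(s')-G(s')|=|r-G(s')/H|\le1$. Now use the triangle inequality.

(iii) The mean is zero by the Bellman equation, and $|\zeta|\le b$ by (ii). Apply the Azuma–Hoeffding inequality to $G(s)-V(s)=\sum_t\gamma^t\zeta_t$, using $\sum_t\gamma^{2t}\le H$. ∎

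We use four further observations.

*Counting.* For every $y\le1$,
$$\tfrac1m\#\{j:\tau_j<y\}\ge y-\tfrac1{2m}.\tag{10}$$

*Reflection.* All upper bounds below use only (1) with "$\le$" in place of "$=$". The array $H-\theta^{(t)}(s,m+1-i)$ satisfies this inequality for the rewards $1-r$. Reflection sends $g$ to $1-g$ and $q(\tau)$ to $1-q(1-\tau)$. It preserves $b$ and exchanges the roles of the signs in $d_\pm$ and $p_\pm$. It therefore suffices to bound the atoms from above.

*Probability.* The proofs use at most $2mT+4$ barriers in total, and $(2mT+4)\delta_0\le\delta$.

*A smooth step.* There is a nondecreasing, piecewise quadratic $C^1$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\psi'\le2$ and $|\psi''|\le4$. We fix one.

### A.2 Proof of Proposition 3.4: Speed limit

Fix $L\ge\bar\alpha$ and set $c_k=B+1+\bar\alpha+A_k(\frac1L+\frac1{2m})$. We prove by induction on $k\le t$ that
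$$\theta^{(k)}(s,j)\le\max\{B,\ c_k+L(\tau_j-\sigma)\}\quad\text{for all }s,j.$$
This holds for $k=0$, and by hypothesis it holds whenever $\tau_j\le\sigma$. Let $\tau_i>\sigma$ and $z=\theta^{(k)}(s,i)$, so that $z\le c_k+L(\tau_i-\sigma)$.

If $z\le B+1$, the updated value is at most $c_0$. Otherwise, the $j$th target is below $z$ whenever $1+c_k+L(\tau_j-\sigma)<z$. By (10), the updated value is then at most
$$z+\alpha_k\Big(\tau_i-\sigma-\frac{z-1-c_k}L+\frac1{2m}\Big).$$
This expression is nondecreasing in $z$ because $\alpha_k\le L$. At $z=c_k+L(\tau_i-\sigma)$ it equals $c_{k+1}+L(\tau_i-\sigma)$, which completes the induction.

Taking $L=\bar\alpha+\sqrt{A_t/(\tau_i-\sigma)}$ gives the claim. ∎

### A.3 Proof of Lemma 4.1: Comparison

Let $\Omega_t$ be $\Omega_n$ plus the sum in the statement, and set
$$X_t(s,i)=U_s(A_t,\theta^{(t)}(s,i))-\tau_i-\Omega_t.$$
Then $X_n\le0$, and we must show $X_t\le\lambda$. Fix $(s,i)$ and write $z=\theta^{(t)}(s,i)$. Evaluating at $(s,A_t,z)$ and the next sample, define
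$$I_{t+1}=\alpha_tU_z\,(\Delta-\bar\Delta-\lambda).$$

*One step.* Suppose $X_t\le\lambda$ in all coordinates. Put
$$y=U_{s'}(A_t,(z-r)/\gamma)-\Omega_t-\lambda=\tau_i+X_t-\Delta-\lambda,$$
so that $y\le1$. If $\tau_j<y$, monotonicity of $U_{s'}$ forces $\theta^{(t)}(s',j)<(z-r)/\gamma$. By (10),
$$\theta^{(t+1)}(s,i)\le z+\alpha_tD+\alpha_t(-X_t)_+,\qquad D=\Delta+\rho-\lambda.$$
Since $0\le\alpha_tU_z\le1$, the term $\alpha_t(-X_t)_+$ raises $U_s(A_{t+1},\cdot)$ by at most $(-X_t)_+$. Taylor's theorem gives
$$U_s(A_{t+1},z+\alpha_tD)\le U_s(A_t,z)+\alpha_t(U_A+U_zD)+\frac{\alpha_t^2}{2h^2}\Big(|D|+\frac1h\Big)^2.$$
Here $|D|+1/h\le\rho+2b/h$ and $\alpha_t(U_A+U_zD)\le\alpha_tR(A_t)+I_{t+1}$. Therefore
$$X_{t+1}\le(X_t)_++I_{t+1}.\tag{11}$$

*Variance–drift matching.* The factor $a=\alpha_tU_z$ is determined by the past and lies in $[0,\alpha/h]$. Let $\vartheta=2\lambda h^3/(\alpha b^2)$. By Hoeffding's lemma,
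$$\mathbb E\big[e^{\vartheta I_{t+1}}\mid\text{past}\big]\le\exp\Big(\frac{\vartheta^2a^2b^2}{2h^2}-\vartheta a\lambda\Big)\le1.$$
By the maximal inequality for nonnegative supermartingales, the partial sums of $I$ from a given starting time exceed $\lambda$ with probability at most $e^{-\vartheta\lambda}=e^{-2\ell}$.

Take a union bound over coordinates and starting times. Outside an event of probability $\delta_0$, every sum of consecutive increments is at most $\lambda$. Induction in (11), simultaneously over all coordinates, then gives
$$(X_t)_+\le\max_{n\le j\le t}\sum_{k=j+1}^tI_k\le\lambda.\qquad∎$$

### A.4 Proof of Lemma 4.2: Subsolutions

The hypothesis implies $H\ge10$, $b\le H$ and $\bar\alpha\le\kappa H\le h$, where $h=H/(10M)$. The derivative bounds for $U$ follow from the chain rule.

We have $\Delta=\phi(u,x)-\phi(u,x')$, where
$$x'=\frac{x-\zeta/H}\gamma,\qquad x'-x=\frac{x-\zeta}{\gamma H}.$$
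If $|x|>4$, then $x'$ has the same sign as $x$ and $|x'|\ge3$, so $\Delta=0$. If $|x|\le4$, then $|x'-x|\le10b/H$, so $|\Delta|\le b/h$. Taylor's theorem, $\mathbb E\zeta=0$ and $\gamma^{-1}-1\le2/H$ give (8).

Now apply Lemma 4.1 with $n=0$ and $\alpha=\bar\alpha$. We have $\Omega_0=0$ and $H\lambda\le H\rho\le CM^{3/2}\sqrt\kappa$. By (8),
$$H^2R(A)\le\omega+CM^2\kappa+MH\rho.$$
Since $\bar\alpha b^2\le\kappa H$, we also have $H^2\bar\alpha h^{-2}(\rho+2b/h)^2\le CM^5\kappa$. Summing over time proves the lemma. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.2

Write $q=\overline q$ and $\xi=\varepsilon^3/C_1$, where $C_1$ is a large universal constant chosen in Step 3. Both test functions below satisfy the derivative bounds of Lemma 4.2 with $M=C\xi^{-10}$. We take $K$ so large that the lemma applies with last error term at most $\xi$, and that $b/H\le\xi^2$. In particular,
$$x^{(0)}(s,j)\le q(\tau_j)-g+\xi^2.$$

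In Steps 1 and 2, fix $1\le t\le T$ and an index $i$ with $\tau:=\tau_i+3\xi\le1$. Write $d_\pm=d_\pm(u_t,\tau)$ and $x_i=x^{(t)}(s,i)$, with $s$ arbitrary.

**Step 1: a moving step.** Let $\sigma\ge\tau$ attain the minimum defining $d_+$. Set
$$v=\sqrt{\frac{\sigma-\tau}{u_t+\xi^2}},\qquad c(u)=\Big(\sqrt{(q(\sigma)-g)_+}-vu\Big)_+^2+\xi^2,\qquad\phi=\sigma\,\psi\Big(\frac{x-c(u)}\xi\Big).$$
Then $v\le1/\xi$ and $|c'|\le2v\sqrt c$. Wherever $\phi_x\ne0$ we have $c\le x\le3$. Hence
$$\phi_u-x\phi_x^2\le2v\sqrt c\,\phi_x-c\phi_x^2\le v^2.$$
At time zero, $\phi$ vanishes at atoms with $\tau_j\le\sigma$, and is at most $\sigma<\tau_j$ at the others. Lemma 4.2 gives
$$\phi(u_t,x_i)\le\tau_i+(\sigma-\tau)+\xi<\sigma,$$
so $x_i\le c(u_t)+\xi$. Since $vu_t\ge\sqrt{u_t(\sigma-\tau)}-\xi$, we obtain
$$x_i\le d_+^2+C\xi.\tag{12}$$

**Step 2: a soft minimum.** Define
$$Y(x)=\int_0^x\frac{\min\{1,(3-|y|)_+\}}{2\sqrt{|y|+\xi^2}}\,dy.$$
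The function $Y$ is bounded and nondecreasing, and it is strictly increasing on $[-2,2]$. It satisfies $Y'\le1/(2\xi)$, $|Y''|\le C\xi^{-3}$ and $4|x|Y'(x)^2\le1$. Moreover,
$$-\sqrt{|x|}\le Y(x)\le-\sqrt{|x|}+\xi\quad\text{for }-2\le x\le0.\tag{13}$$

Let $N=\lceil1/\xi\rceil$, $\sigma_k=k/N$ and $y_k=Y(q(\sigma_k)-g+\xi^2)$. With $\beta=\xi^{-1}\log(N+1)$, put
$$\phi_0=1,\qquad\phi_k=\sigma_{k-1}+\frac{(Y(x)-y_k)_+^2}{u+\xi^2}\quad(1\le k\le N),\qquad\phi=-\frac1\beta\log\sum_{k=0}^Ne^{-\beta\phi_k}.$$
Then $\min_k\phi_k-\xi\le\phi\le\min_k\phi_k$. The first and second derivatives of each $\phi_k$ are $O(\xi^{-4})$ and $O(\xi^{-6})$, so those of $\phi$ are $O(\xi^{-10})$.

Because $4|x|Y'^2\le1$, each $\phi_k$ satisfies $\partial_u\phi_k+|x|(\partial_x\phi_k)^2\le0$. The gradient of $\phi$ is a convex combination of the gradients of the $\phi_k$, so $\phi$ satisfies the same inequality. If $\sigma_{k-1}\le\tau_j\le\sigma_k$, then $\phi_k(0,x^{(0)}(s,j))=\sigma_{k-1}\le\tau_j$. Lemma 4.2 with $\omega=0$ therefore gives
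$$\min_k\phi_k(u_t,x_i)\le\tau_i+2\xi<1.$$
The minimum is attained at some $k\ge1$. For this $k$ we have $\sigma_k\le\tau$ and
$$Y(x_i)\le y_k+\sqrt{u_t(\tau-\sigma_k)}+\xi.$$

Suppose $d_->3\xi$. Then $d_+=0$, and the definition of $d_-$ gives
$$\sqrt{g-q(\sigma_k)}\ge d_-+\sqrt{u_t(\tau-\sigma_k)}.$$
By (13) and the bound on $Y'$, we have $y_k\le-\sqrt{g-q(\sigma_k)}+2\xi$. Hence $Y(x_i)\le-(d_--3\xi)$, and (13) gives $x_i\le-(d_--3\xi)^2$.

If $d_-\le3\xi$, we use (12) instead. In both cases,
$$\theta^{(t)}(s,i)/H\le q_{u_t}(\tau_i+3\xi)+C\xi\qquad\text{for }\tau_i\le1-3\xi.\tag{14}$$
Using at most $mT+1$ barriers, this holds for all $t\le T$ and all $s$ simultaneously.

**Step 3: the top atoms.** The function $u\mapsto q_u(1)$ is nondecreasing, since $d_+(u,1)$ is constant and $d_-(u,1)$ is nonincreasing. By (14), Proposition 3.4 applies with $\sigma=1-3\xi$ and $B=H(q_{u_t}(1)+C\xi)$. For $\tau_i>1-3\xi$ it gives
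$$\theta^{(t)}(s,i)/H\le q_{u_t}(1)+C\xi+2\sqrt{3\xi/\varepsilon}+C\kappa/\varepsilon.$$
For $C_1$ and then $K$ large, the error is at most $\varepsilon$, and these indices satisfy $\tau_i+\varepsilon\ge1$. Together with (14) and reflection, this proves Theorem 3.1. ∎

**Proof of Corollary 3.2.** The constant profiles $0$ and $1$ evolve to
$$g-(\sqrt g-\sqrt{u\tau})_+^2\qquad\text{and}\qquad g+\big(\sqrt{1-g}-\sqrt{u(1-\tau)}\big)_+^2.$$
Each changes by at most $2\sqrt{u|\tau-\tau'|}$ between levels $\tau$ and $\tau'$. Theorem 3.1 at accuracy $\varepsilon^3/16$ gives (i).

For (ii), direct integration gives $\int_0^1(\sqrt g-\sqrt{u\tau})_+^2\,d\tau=\mathcal E(u)$. The midpoint sum of this monotone integrand has error at most $1/m$. Finally, $W_1(\eta^\pi(s),\delta_{gH})\le b+b\sqrt H\le2\sqrt\kappa H$. ∎

### A.6 Proof of Theorem 3.3: The learned distribution

Write $u=u_T$ and set
$$\xi=\varepsilon^{10},\qquad\nu=\varepsilon^3/16,\qquad h_0=\varepsilon\sqrt H,\qquad v=\varepsilon^2/H.$$
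Then $\xi\le\nu$. Throughout, $K$ is taken sufficiently large. Since $1/H\le\kappa$, we have $2\le h_0\le\xi H$. Since $\log H\le1/\varepsilon$, (9) gives
$$\mathbb P(|G(s)-V(s)|\ge\xi H)\le1/H.\tag{15}$$

Let $n$ be the last index with $A_T-A_n\ge3\varepsilon^8H^2$. Since $\bar\alpha\le\kappa H$, we have $A_T-A_n\le4\varepsilon^8H^2$. Thus $u/u_n\le1+\varepsilon$, and $\alpha_t\le\hat\alpha$ for $n\le t<T$.

**Step 1: the atoms at time $n$.** Put $p=(p_--2\varepsilon)_+$ and $p'=(1-p_+-2\varepsilon)_+$, so that $p\le p'$. Theorem 3.1 at accuracy $\xi$ gives
$$x^{(n)}(s,i)\le q_{u_n}(\tau)-g+2\xi,\qquad\tau=\tau_i+\xi.$$

If $\tau_i\le p$, then $\tau\le p_--\varepsilon$. For every $\sigma\le\tau$, the definition of $p_-$ gives $(g-q(\sigma))_+\ge u(p_--\sigma)$. Hence
$$d_-(u_n,\tau)\ge\min_{\sigma\le\tau}\sqrt u\,\big(\sqrt{p_--\sigma}-\sqrt{\tau-\sigma}\big)\ge\varepsilon^{3/2}/2=2\sqrt\nu.$$

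If $\tau_i\le p'$, then $\tau\le1-p_+(u_n)$, because $p_+(u_n)\le(u/u_n)p_+\le p_++\varepsilon$. By (3), $d_+(u_n,\tau)=0$. Therefore
$$x^{(n)}(s,i)\le-2\nu\ \text{ if }\tau_i\le p,\qquad x^{(n)}(s,i)\le2\xi\ \text{ if }\tau_i\le p'.\tag{16}$$

**Step 2: the barrier.** Let $c(A)=h_0+v(A_T-A)$, so that $3\xi H\le c(A_n)\le5\xi H$. With $\Psi(y)=\psi((y-c(A))/h_0)$, define $U=J+Q$, where
$$J_s(z)=p\,\psi\Big(2+\frac{z-V(s)}{\nu H}\Big),\qquad Q_s(A,z)=(p'-p)\,\mathbb E\,\Psi(z-G(s)).$$
Then $U\le p'$. By (15) and (16), $\Omega_n\le1/H$.

We have $Q_A=vQ_z$, $0\le Q_z\le2/h_0$ and $|Q_{zz}|\le4/h_0^2$. For a fixed transition $(r,s')$,
$$Q_{s'}\big(A,(z-r)/\gamma\big)=(p'-p)\,\mathbb E\,\Psi\Big(\frac{z-r-\gamma G(s')}\gamma\Big).\tag{17}$$
The difference $\Psi(y/\gamma)-\Psi(y)$ vanishes unless $0\le y\le c+h_0$, so its absolute value is at most $2/h_0$. With Lemma A.1(ii), this gives $|\Delta^Q|\le4b/h_0$. Since $v\le1/h_0$, $Q$ is an $(h_0/4)$-barrier.

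By Lemma 4.2 with $M=4/\nu^2$, $J$ is also an $(h_0/4)$-barrier. Hence $U$ is an $h$-barrier with $h=h_0/8$. We apply Lemma 4.1 with $\alpha=\hat\alpha$. The hypotheses give $\hat\alpha\le h$ and
$$H\rho\le\kappa+C\big(b^2\hat\alpha\ell\sqrt H/\varepsilon^3\big)^{1/2}\le\varepsilon^2.$$
Thus $\rho\le v$.

**Step 3: the residual.** For every $y$ we have $\Psi(y/\gamma)\ge\Psi(y+c/H)$. Indeed, the right side vanishes if $y\le\gamma c$, and otherwise $y/\gamma-y\ge c/H$.

Average (17) over the transition, so that $r+\gamma G(s')$ has the law of $G(s)$. Since $2c^2/(H^2h_0^2)\le v$, Taylor's theorem gives
$$\bar\Delta^Q\le Q_s(A,z)-Q_s(A,z+c/H)\le\min\{0,\ v-Q_zc/H\}.$$

Let $\chi$ be the indicator of the ramp $-2\nu H\le z-V(s)\le-\nu H$. By (8) and (15),
$$\bar\Delta^J\le\frac{4\chi}H+v,\qquad J_z\le\frac{2\chi}{\nu H},\qquad\chi Q_z\le\frac1H.$$
Consequently,
$$U_A+U_z(\bar\Delta+\rho)\le Q_z\Big(4v-\frac cHQ_z\Big)+\frac4{H^2}+\frac{12}{\nu H^2}\le\frac{4v^2H}{c(A)}+\frac{16}{\nu H^2}.$$
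Since $1/c$ is increasing, the left Riemann sum is at most the integral, and
$$\sum_{t=n}^{T-1}\alpha_tR(A_t)\le4vH\log\frac{c(A_n)}{h_0}+\frac{64\varepsilon^8}\nu\le C\varepsilon.$$
The second-order terms in Lemma 4.1 sum to at most $CH^2\hat\alpha b^2/h^4\le\varepsilon$. Hence
$$U_s(A_T,\theta^{(T)}(s,i))\le\tau_i+C\varepsilon\quad\text{for all }s,i.$$

By (10), the fraction of atoms strictly below $z$ is at least $U_s(A_T,z)-C\varepsilon$. For $z\ge V(s)-\nu H$,
$$U_s(A_T,z)\ge p+(p'-p)F^\pi_s(z-2h_0).$$
This proves the lower bound in (4). Reflection gives the upper bound.

**Step 4: the Kolmogorov distance.** We use the following inequality from [11]. If independent real random variables have densities bounded by $M_1,\dots,M_k$, then their sum has a density bounded by $(\frac12\sum_jM_j^{-2})^{-1/2}$.

Conditionally on the state–action path, the variables $\gamma^tR_t$ are independent, with densities at most $C_0\gamma^{-t}$. Adding an independent remainder does not increase the supremum of a density, and $\sum_t\gamma^{2t}\ge H/2$. Hence $F^\pi_s$ is Lipschitz with constant $2C_0/\sqrt H$. For $|z-V(s)|\le\nu H$, (4) becomes
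$$\widehat F_s(z)-F^\pi_s(z)=p_-\big(1-F^\pi_s(z)\big)-p_+F^\pi_s(z)+O(C_0\varepsilon).$$
The main term has absolute value at most $\max\{p_-,p_+\}$. By (15), it is within $1/H$ of $p_-$ at the left end of the window, and within $1/H$ of $-p_+$ at the right end. Outside the window, monotonicity of both CDFs bounds the difference by $\max\{p_-,p_+\}+O(C_0\varepsilon)$. This proves (5). ∎

**Proof of (6).** We claim that
$$p_-=\min_{x\le g}\{\mu_0((-\infty,x))+(g-x)/u\}.$$
The choices $x=\min\{g,q(\sigma)\}$ and $x=g$ show that this minimum is at most $p_-$. Conversely, given $x\le g$, let $\sigma=\mu_0((-\infty,x))$. Either $\sigma=1$ or $q(\sigma)\ge x$, and in both cases the expression is at least $p_-$. Subtracting this identity and its reflection from $1$ gives (6). ∎
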